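# THE MEMORY COST OF FALLIBILITY IN INFINITE-HORIZON CONTROL OF FINITE PROBABILISTIC SYSTEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

The time-averaged control problem for a finite probabilistic system (a finite partially observed Markov decision process) becomes well-posed if the system is made fallible. At each step, with probability $\varepsilon$, it then draws its next state and output from a strictly positive law. We ask how much memory this costs the controller.

For every fixed system, failure law and tolerance $\theta>0$, a randomized time-invariant controller designed for the given $\varepsilon$ can come within $\theta$ of optimal performance with $o(\log(1/\varepsilon))$ bits of memory as $\varepsilon\to0$. Nothing is assumed about the unperturbed finite system.

This bound is nearly best possible. For one system with uniform failures, every randomized time-invariant controller within $1/20$ of optimal needs at least $c\log(1/\varepsilon)/(\log\log(1/\varepsilon))^2$ bits when $\varepsilon$ is small. Deterministic controllers can need $\log_2(1/\varepsilon)-O(1)$ bits.

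## I. INTRODUCTION

Platzman [11] gave conditions under which undiscounted control of a finite probabilistic system (FPS) is well-posed and finite-memory controllers are nearly optimal. For problems that violate these conditions he proposed a remedy: let the model fail with a small probability $\varepsilon$ at each step. Old information then loses its value.

The remedy is faithful to the original plant only when $\varepsilon$ is small, so one needs to know how the size of the controller grows as $\varepsilon\to0$. A window of past data covering the mean time between failures has exponentially many states. A grid on the state estimate, with mesh polynomial in $\varepsilon$, has polynomially many, with an exponent that grows with the number of plant states. We show that, for randomized controllers and a fixed tolerance, the true exponent is zero for every plant.

An example shows where the difficulty lies. A machine has two hidden modes, and operating it in the wrong mode disables it until the next failure. A failure may change the mode and raises an alarm, but false alarms occur at a constant rate. The controller must dismiss false alarms quickly, and it may mistake one for a change of mode only with probability of order $\varepsilon$.

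If inspection is harmless, a counter with about $\log(1/\varepsilon)$ values will do. Suppose instead that inspection can damage the machine, and that gentler inspections are far less informative. The controller must then accumulate very small pieces of evidence, and its memory can be almost a power of $1/\varepsilon$.

The reason it is never a power is as follows. In a stationary regime, false alarms are cleared in finite mean time. Watching for $m$ steps therefore gives a test with false-alarm probability $O(1/m)$. We show that this test can be run with memory polynomial in $m$ and repeated any fixed number of times at negligible cost. The repetition rests on a division of the plant states into those whose prospects can be protected exactly and those whose presence the test detects.

The presentation is arranged as follows.

- **Problem Formulation:** Define the fallible plant and state the results.
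- **State Estimation:** Show that initial information is worth $O(1/\varepsilon)$.
- **Dynamic Programming Formulation:** Reduce to blocks containing at most one failure.
- **Realization Theorem:** Control a block of length $m^\ell$ with $O(m^{8N+1})$ states, for any fixed $\ell$, where $N$ is the number of plant states.
- **Synthesis and Converse:** Assemble the controller, and construct a plant that needs nearly as much memory.

## II. PROBLEM FORMULATION

### a) The plant model

Let $S=\{1,\dots,N\}$, $U$ and $Y$ be finite sets of states, inputs and outputs. An FPS is a family of nonnegative $N\times N$ matrices $P(y|u)$ such that each $\sum_yP(y|u)$ is stochastic. The entry $P_{ij}(y|u)$ is the probability of emitting $y$ and moving to $j$ when input $u$ is applied in state $i$.

**(2.1) Definition.** A *fallible FPS* has matrices
$$P_\varepsilon(y|u)=(1-\varepsilon)P(y|u)+\varepsilon Q(y|u),\qquad 0<\varepsilon<1.$$
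Here $P$ is any FPS, called the *nominal plant*, and $Q$ is an FPS whose smallest entry $\kappa$ is positive. A step governed by $Q$ is a *failure*. The controller is not told when failures occur.

The modification in [11] is the case of *uniform failures*, in which all entries of $Q$ are equal.

Distributions on $S$ are row vectors, and $e^j$ is the point mass at $j$. The sum of the absolute entries of a row vector or matrix is written $|\cdot|$. Column vectors carry the maximum norm. Vector inequalities are entrywise, and a scalar stands for the corresponding constant vector.

### b) The performance indices

Input $u$ in state $i$ earns $q_i(u)\in[0,1]$. Let $V_K(\pi)$ be the largest expected total reward in $K$ steps on $P_\varepsilon$, from initial distribution $\pi$, over strategies with perfect recall. It is convex in $\pi$. The *optimal performance*
$$g_\varepsilon=\lim_{K\to\infty}V_K(\pi)/K$$
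exists and does not depend on $\pi$; see [11, 12] or (3.2) below.

**(2.2) Definition.** A *controller* consists of a finite set of memory states $x$, an initial distribution, an input $u(x)$ for each state, and time-invariant probabilities of moving from $x$ to $x'$ on output $y$. Its *gain* is its limiting expected average reward, minimized over the initial plant state. Let $\operatorname{mem}(\varepsilon,\theta)$ be the least number of states of a controller whose gain on $P_\varepsilon$ is at least $g_\varepsilon-\theta$.

The controller may depend on $\varepsilon$, but it has no external clock. Allowing random inputs would change the count by at most a factor $\#U$.

### c) Statement of the results

**(2.3) Theorem.** *Fix $P,Q,q$ as above, and $\theta,\gamma>0$. For all sufficiently small $\varepsilon$,*
$$\operatorname{mem}(\varepsilon,\theta)\le\varepsilon^{-\gamma}.$$

**(2.4) Theorem.** *There is a nominal plant and reward for which, under uniform failures and for all sufficiently small $\varepsilon$,*
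$$\log\operatorname{mem}(\varepsilon,1/20)\ \ge\ \frac{\log(1/\varepsilon)}{10\,(\log\log(1/\varepsilon))^2}.$$

**(2.5) Remark.** Randomization is essential in (2.3). Consider a plant with one output, uniform failures and ten states: eight "fresh", one "ripe" and one "spent". The reward is 1 in the ripe state and 0 elsewhere. One input does nothing. The other, a push, turns fresh into ripe and ripe into spent.

Pushing every $\lfloor1/\varepsilon\rfloor$ steps earns at least $0.8(1-e^{-1})^2-o(1)>0.3$. A deterministic controller with $m$ states is eventually periodic with period at most $m$. If it stops pushing, it earns $0.1$. Otherwise a ripe state requires a failure in the last $2m$ steps, so it earns at most $2m\varepsilon$. To come within $0.1$ of optimal it therefore needs $m\ge0.1/\varepsilon$.

### d) Bibliographic notes

Finite controllers are nearly optimal for any one FPS. Yu and Bertsekas [19] proved this when the optimal performance is independent of the initial distribution. Chatterjee, Saona and Ziliotto [3] proved it in general, building on Rosenberg, Solan and Vieille [15]. Applied to $P_\varepsilon$, these theorems do not say how the size depends on $\varepsilon$.

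Quantitative bounds for finite windows [5, 8] depend on a rate of filter stability, which for a general nominal plant degenerates with $\varepsilon$. See [9] for recent work on memory and performance. With full state observation, the limit $\varepsilon\to0$ is a classical singular perturbation problem [1], and no growth of memory occurs.

Several ideas below come from earlier work.

- Lemma (3.1) is a Hellinger form of the entropy contraction of Boyen and Koller [2].
- Our labels are the vectors of Smallwood and Sondik [17].
- Invariant measures of the estimator were used to study long-run values in [13, 18].
- Restarting a strategy from one representative of each support pattern is a device of [3].
- The statistic $R$ in Section V is a vector form of the Shiryaev–Roberts statistic [14, 16].
- The lower bound follows the tradition of Hellman and Cover [6], and uses the Markov chain tree formula as Leighton and Rivest [10] did.

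## III. THE STATE ESTIMATOR

### a) A metric and its contraction

Define the Hellinger metric
$$d(\pi,\pi')=\Big(1-\sum_i\sqrt{\pi_i\pi'_i}\Big)^{1/2}.$$
It satisfies $d\le1$ and $\frac12|\pi-\pi'|\le\sqrt2\,d(\pi,\pi')$.

Run one strategy on $P_\varepsilon$ from two initial distributions $\pi,\pi'$. Let $p(z),p'(z)$ be the probabilities of an output string $z$, and let $\pi_z,\pi'_z$ be the resulting state estimates.

**(3.1) Lemma.**
$$\sum_{z\in Y^n}\min\{p(z),p'(z)\}\,d(\pi_z,\pi'_z)\le e^{-\kappa\varepsilon n/2}\,d(\pi,\pi').$$

*Proof.* All rows of the channel $i\mapsto(y,j)$ share a component of mass $\kappa\varepsilon$. The affinity $1-d^2$ is jointly concave and cannot decrease under a channel. Hence the affinity $\mathcal B$ of the two laws of $(y,j)$ is at least $\kappa\varepsilon+(1-\kappa\varepsilon)(1-d(\pi,\pi')^2)$. It follows that
$$\sum_y\sqrt{p(y)p'(y)}\,d(\pi_y,\pi'_y)^2=\sum_y\sqrt{p(y)p'(y)}-\mathcal B\le(1-\kappa\varepsilon)\,d(\pi,\pi')^2.$$
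Iterate, use $\min\{p,p'\}\le\sqrt{pp'}$, and apply the Cauchy–Schwarz inequality. ∎

### b) The value of initial information

**(3.2) Lemma.** *There is $C_0=C_0(N,\kappa)$ such that $\max V_K-\min V_K\le C_0/\varepsilon$ for all $K$ and $\varepsilon$. Consequently $g_\varepsilon$ exists and*
$$\min V_K\ge Kg_\varepsilon-C_0/\varepsilon.$$

*Proof.* Fix $K_0$, and let $H$ be the largest span (maximum minus minimum) of $V_K$ for $K\le K_0$. Put $n_0=\lceil2/(\kappa\varepsilon)\rceil$.

For $n_0<K\le K_0$, use from $\pi'$ the first $n_0$ steps of a strategy optimal for $\pi$. This gives
$$V_K(\pi)-V_K(\pi')\le\sqrt2(n_0+H)\,d(\pi,\pi')+\sum_{z\in Y^{n_0}}\min\{p(z),p'(z)\}\,\big|V_{K-n_0}(\pi_z)-V_{K-n_0}(\pi'_z)\big|.$$
For $K\le n_0$ the first term alone suffices. By (3.1) and induction, each $V_K$ with $K\le K_0$ is Lipschitz in $d$ with constant $\Lambda=3(n_0+H)$.

Choose $K\le K_0$ with span $H$, and put $v=V_K-\min V_K$. Define $Fv(\pi)=\max_u\sum_yp(y)v(\pi_y)$. The function $V_{K+n}$ exceeds each of $V_K$ and $F^nV_K$ by an amount in $[0,n]$. Thus $|v-F^nv|\le n$.

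At a maximizer of $v$, convexity gives $H\le1+H-\kappa\varepsilon(H-v(e^j))$ for every $j$. Hence
$$v(e^j)\ge H-1/(\kappa\varepsilon).$$

Now let $\pi$ minimize $v$. Choose $j$ with $\pi_j\ge1/N$, put $\pi'=e^j$, and use a strategy attaining $F^nv(e^j)$. Since $p\ge p'/N$, Lemma (3.1) gives
$$n\ge\sum_zp(z)v(\pi_z)\ge\frac{v(e^j)-n}{N}-\Lambda e^{-\kappa\varepsilon n/2}.$$
With $n=\lceil2\log(6N)/(\kappa\varepsilon)\rceil$ we obtain
$$H\le\frac1{\kappa\varepsilon}+(N+1)n+\frac{n_0+H}2.$$
This proves the span bound. The remaining assertions follow because $\max V_K$ is subadditive in $K$. ∎

## IV. DYNAMIC PROGRAMMING FORMULATION

**(4.1) Definition.** A *label set* is a nonempty compact set $\mathcal A\subset[0,B]^N$ of column vectors that contains $\sum_yP(y|u)\alpha_y$ whenever $u\in U$ and all $\alpha_y\in\mathcal A$.

A *plan* $\xi$ assigns an input $u(z)$ and a label $\alpha(z)\in\mathcal A$ to each output string, or *node*, $z\in Y^*$. It is *consistent at* $z$ if
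$$\alpha(z)=\sum_yP(y|u(z))\,\alpha(zy),$$
and *consistent* if this holds at every node. A *labelled controller* is a controller with a label attached to each memory state.

Plans form a compact metrizable space in the product topology. Write $\xi^z$ for the part of $\xi$ rooted at $z$. Write $P(z)$ for the product of nominal matrices along $z$, using the inputs of the plan.

When a plan or labelled controller is running, its *score* is the entry of the current label indexed by the current plant state. Wherever a plan is consistent, its score is a martingale in the absence of failures.

For a plan, a finite mixture of plans, or a labelled controller, define three vectors indexed by the initial plant state:

- $a_T$ is the expected score at time $T$ when no failure occurs.
- $b_T$ is the sum of two terms. The first is the expected average reward over $T$ steps when no failure occurs. The second is the expected score at time $T$ when exactly one failure occurs, at a uniformly chosen step.
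- $G_T$ is the expectation, on $P_\varepsilon$, of $\varepsilon$ times the total reward in $T$ steps plus the score at time $T$.

Thus $0\le a_T\le B$ and $0\le b_T\le B+1$. Splitting according to whether there are zero, one or more failures gives

**(4.2)**
$$G_T\ge(1-\varepsilon T)_+\,(a_T+\varepsilon Tb_T),$$

and, when $\varepsilon T\le1$,

**(4.3)**
$$G_T\le(1-\varepsilon T)a_T+\varepsilon Tb_T+(B+1)(\varepsilon T)^2.$$

Put
$$c(\xi)=q(u(\emptyset))+\sum_yQ(y|u(\emptyset))\,\alpha(y).$$
If $\xi$ is consistent at all depths less than $T$, then

**(4.4)**
$$a_T=\alpha(\emptyset),\qquad b_T=\frac1T\sum_{t<T}\ \sum_{z\in Y^t}P(z)\,c(\xi^z).$$

**(4.5) Definition.** A pair $(a,b)$ is *attainable in $\mathcal A$* if it is the limit of $(a_n,b_n)$ along a sequence $n\to\infty$, for finite mixtures of plans that may depend on $n$.

## V. THE REALIZATION THEOREM

The next theorem is the main step. The exponent in its state count does not depend on $\ell$.

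**(5.1) Theorem.** *Let $(a,b)$ be attainable in $\mathcal A$, and fix $\theta>0$ and an integer $\ell\ge3$. For all large $m$ there is a labelled controller with $O(m^{8N+1})$ states such that*
$$a_T\ge a-\theta,\qquad b_T\ge b-\theta\qquad\text{whenever } m^2\le T\le m^\ell.$$
*The implied constant is independent of $m$.*

The proof occupies the rest of this section.

### a) A stationary limit

Take mixtures of plans as in (4.5). The pair $(a_n,b_n)$ involves labels only at depth $n$. We may therefore redefine the earlier labels to make each plan consistent at all depths less than $n$.

Consider points $\omega=(M,R,\xi)$, where $M$ is a nonnegative $N\times N$ matrix with $|M|=1$, $R\in[0,\infty]^N$ is a row vector, and $\xi$ is a plan. Let $\pi$ be the vector of column sums of $M$, and let $u=u(\emptyset)$. With probability $p_y=|\pi P(y|u)|$, move to
$$\omega^y=\left(\frac{MP(y|u)}{p_y},\ \frac{RP(y|u)+\pi Q(y|u)}{p_y},\ \xi^y\right),$$
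with the convention $\infty\cdot0=0$. The map $\omega\mapsto\omega^y$ is continuous where $p_y>0$. This therefore defines a Feller chain on a compact metrizable space.

Start the chain with $M=\mathrm{Id}/N$, $R=0$, and $\xi$ drawn from the $n$-th mixture. Then $M$ is the conditional joint law of the initial and current states of the nominal plant, under a uniform initial distribution. Let $\mu_n$ be the law of the chain at a time uniform on $\{0,\dots,n-1\}$. Along a subsequence, $\mu_n$ converges weakly to an invariant measure $\mu$.

Call a node $z$ *live* for $\omega$ if $\pi P(z)\ne0$. Then $\omega^z$ is defined by iteration. Put
$$I(\omega)=\{j:\pi_j>0\},\qquad J(\omega)=I(\omega)\cup\{j:R_j=\infty\},$$
$$A_h=\Big\{\omega:\sum_{j\notin J(\omega)}R_j\le h\Big\},\qquad h=1,2,\dots$$
Every point lies in some $A_h$. If $y$ is live, then $I(\omega^y)$ and $J(\omega^y)$ are exactly the sets of successors of $I(\omega)$ and $J(\omega)$ under $P(y|u)$.

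**(5.2) Lemma.** *There is a Borel set of full $\mu$-measure, whose members we call typical, that is closed under live transitions and on which the following hold.*

*(i) The plan $\xi$ is consistent.*

*(ii) If $j\in J(\omega)$ and $P_{jl}(y|u)>0$, then $\alpha(y)_l=\alpha(\emptyset)_j$.*

*(iii) For $j\in I(\omega)$ the limit $W_j(\omega)=\lim_Tb_T(\xi)_j$ exists. Also $W_l(\omega^y)=W_j(\omega)$ whenever $P_{jl}(y|u)>0$.*

*(iv) Run $\xi$ on the nominal plant from any state $j\in S$. Count the times at which the current node $z$ is live, $\omega^z\in A_h$, and the plant state is outside $J(\omega^z)$. For every $h$, the expected count $\psi^h_j(\omega)$ is finite.*

*(v) If $\omega\in A_h$ and the nominal plant starts in $I(\omega)$, then for every $r$ the time of the $r$-th return to $A_h$ has finite mean.*

*Moreover, setting $W=0$ outside $I$,*
$$a=N\int M\alpha(\emptyset)\,d\mu,\qquad b=N\int MW\,d\mu.$$

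*Proof.* It suffices to prove each property almost surely. By invariance, it then holds simultaneously at all live nodes.

Consistency to depth $k$ is a closed condition with $\mu_n$-probability at least $1-k/n$. This proves (i).

By (4.4) and weak convergence, $a=N\int M\alpha(\emptyset)\,d\mu$ and $b=N\int Mc(\xi)\,d\mu$. Invariance and (4.4) then give $b=N\int Mb_T(\xi)\,d\mu$ for every $T$.

The chain that moves from $(j,\omega)$ to $(l,\omega^y)$ with probability $P_{jl}(y|u)$ has invariant law $\pi_j\,\mu(d\omega)$. By (4.4), $b_T(\xi)_j$ is the expected $T$-step average of $c$ along this chain. The ergodic theorem gives the limit $W$, and bounded convergence gives the formula for $b$.

Both $W$ and the score are bounded harmonic functions of this stationary chain. Their increments have mean square zero, since their second moments are constant in time. This proves (iii), and it proves (ii) for $j\in I$.

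For the rest of (ii), define the column vector
$$\nu_j(\xi)=\sum_{y,l}P_{jl}(y|u)\big(\alpha(y)_l-\alpha(\emptyset)_j\big)^2.$$
In the chain defining $\mu_n$, let $\pi^0$ be the uniform distribution. At a node $z$ of depth $k$,
$$R=\sum_{t=1}^k\frac{\pi^0P^{(t)}(z)}{|\pi^0P(z)|},$$
where $P^{(t)}(z)$ is $P(z)$ with its $t$-th factor replaced by the corresponding matrix of $Q$.

After a single failure at step $t$, the score is a martingale in $[0,B]$. Its expected sum of squared increments is at most $B^2$. Summing over $t$ and dividing by $n$ gives $\int R\nu\,d\mu_n\le B^2$. The function $R\nu$ is lower semicontinuous, so $\int R\nu\,d\mu\le B^2$. Hence $\nu_j=0$ almost surely where $R_j=\infty$. This completes (ii).

For (iv), define operators on nonnegative vector functions by
$$\hat Pf(\omega)=\sum_{y\text{ live}}P(y|u)f(\omega^y),\qquad\hat Qf(\omega)=\sum_{y\text{ live}}Q(y|u)f(\omega^y).$$
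Invariance and the update rule for $R$ give
$$\int Rf\,d\mu=\int R\,\hat Pf\,d\mu+\int\pi\,\hat Qf\,d\mu.$$
Let $f_j$ be the indicator of $\{\omega\in A_h,\ j\notin J(\omega)\}$. Then $Rf\le h$ and $\psi^h=\sum_{t\ge0}\hat P^tf$. Iterating the identity yields
$$h\ge\int\pi\,\hat Q\psi^h\,d\mu\ge\kappa\int\sum_{y\text{ live}}p_y\sum_j\psi^h_j(\omega^y)\,d\mu=\kappa\int\sum_j\psi^h_j\,d\mu.$$
This proves (iv).

Finally, Kac's theorem [7] bounds the integral over $A_h$ of the mean $r$-th return time by $r$. That mean is therefore finite at almost every $\omega\in A_h$. Each $j\in I(\omega)$ has $\pi_j>0$, so (v) follows. ∎

Fix a typical $\omega$. The *type* of a live node consists of its sets $I$ and $J$, its label restricted to $J$, and $W$ restricted to $I$. By (ii) and (iii), these values are inherited from the root. Hence there are only finitely many types.

**(5.3) Observation.** Suppose a controller follows $\xi$, but may at any time jump to another live node of the same type. If the plant state is in $J$ and no failure occurs, the score stays exactly constant. This holds up to and including the first step onto a node that is not live, and until that step the state remains in $J$. If the state is in $I$, it remains in $I$, all nodes visited are live, and its $W$-value is also constant.

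### b) Entering the stationary regime

**(5.4) Lemma.** *For every $\eta>0$ there is a finite controller with the following behavior. It follows one of the given plans for a bounded random time $k$, independent of the plant, reaching a point $\omega=(M,R,\xi)$. It then selects one of finitely many typical points $\omega'=(M',R',\xi')$. On the nominal plant with uniform initial distribution,*
$$E|M-M'|\le\eta,\qquad E\|\alpha(\emptyset)-\alpha'(\emptyset)\|\le\eta,$$
$$N\,E[M'\alpha'(\emptyset)]\ge a-\eta,\qquad N\,E[M'W(\omega')]\ge b-\eta.$$

*Proof.* Partition the typical points into finitely many Borel sets on which $M$, $\alpha(\emptyset)$ and $MW$ vary very little. Replace a $\mu$-distributed point by a fixed representative $\omega'$ of its set. A fine enough partition gives the last two inequalities.

By weak convergence, for large $n$ we can couple $\omega'$ with $\omega\sim\mu_n$ so that the first two hold. Fix such an $n$. The controller draws a plan from the $n$-th mixture and a uniform $k<n$. It follows the plan for $k$ steps, remembering the node, and draws $\omega'$ from its conditional law given $\omega$. ∎

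Let $f=f(k,\omega')$ have entries in $[0,B+1]$, and let $s(k)$ be the plant state at time $k$. The vector of expectations of $f_{s(k)}$, indexed by the initial state, equals

**(5.5)**
$$N\,E[Mf]\ \ge\ N\,E[M'f]-N(B+1)\eta.$$

The right side involves $f$ only on $I(\omega')$.

### c) Holding a score indefinitely

**(5.6) Lemma.** *For every $\eta>0$ there is a finite family of labelled controllers, called locks, with this property: for each root label $\alpha$ of a consistent plan, some lock has $a_T\ge\alpha-2\eta$ for all $T\ge0$.*

*Proof.* By choosing a finite $\eta$-net, it suffices to treat one consistent plan, with error $\eta$. Apply parts (a) and (b) with every mixture equal to this plan, along a subsequence on which $b_n$ converges. Use a tolerance $\eta'$ in (5.4).

During entry, use the labels of the plan. After selecting $\omega'$, follow its plan, jumping after each step to a fixed representative of the current type. On an output that is not live, stay in place. This controller is finite. By (5.3), its score is constant after entry if the state at entry is in $I(\omega')$.

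Fix $T$. The event $k>T$ contributes $\Pr(k>T)\,\alpha$ to $a_T$. By (5.4) and (5.5), the event $k\le T$ contributes at least
$$N\,E[M\alpha(\emptyset);\,k\le T]-O(\eta')=\Pr(k\le T)\,\alpha-O(\eta').$$
The error is uniform in $T$. Choose $\eta'$ small enough. ∎

### d) Tests and their compression

Fix $\eta>0$, the locks of (5.6), and a typical point $\omega$. Choose a finite set of live nodes, called *anchors*, that includes the root and has the following property. Every live node has an anchor of the same type whose label is within $\eta$ of its own.

For each anchor $z^\circ$, choose $h$ with $\omega^{z^\circ}\in A_h$. Then choose an integer $r\ge1$ with $\psi^h(\omega^{z^\circ})\le\eta r$. None of these choices depends on $m$.

A *phase* follows the plan for $m$ steps from an anchor. A live leaf of this tree of depth $m$ is *suspicious* if fewer than $r$ of the $m$ nodes following the anchor on its path give points of $A_h$.

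To each live node $z$ of the tree attach four vectors. The first is its label $\alpha(z)$. The other three refer to the rest of the phase on the nominal plant, starting at $z$ in state $j$:

- $\Gamma_j(z)$ is $1/m$ times the expected sum, over live non-leaf nodes visited, of the entry of $c$ at the current state.
- $\sigma_j(z)$ is the probability of ending at a suspicious leaf.
- $\tau_j(z)$ is the probability of ending at a live, unsuspicious leaf with the plant state outside $J$.

For all large $m$, every anchor satisfies

**(5.7)**
$$\Gamma_j\ge W_j-\eta\ \text{ and }\ \sigma_j\le C/m\quad(j\in I),\qquad\qquad\tau_j\le\eta\quad(j\in S),$$

where $C$ does not depend on $m$. The first bound is (5.2)(iii). The second follows from (5.2)(v) and Markov's inequality. For the third, recall that the state cannot leave $J$ along live nodes. A run counted by $\tau_j$ therefore contributes at least $r$ to the count in (5.2)(iv).

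Now compress each tree. Put two live nodes in the same class if they have the same depth, the same type, and all four vectors in the same cells of a grid of mesh $m^{-2}$. Keep one representative of each class. There are $O(m^{8N+1})$ classes.

At a representative $z$, the controller carries label $\alpha(z)$ and applies $u(z)$. On output $y$ it moves to the representative of $zy$, if $zy$ is live. Each replacement changes each of the four vectors by at most $m^{-2}$. Backward induction shows that the quantities in (5.7), computed for the compressed phase, change by at most $1/m$.

Complete the controller with a counter of consecutive suspicious phases and the following rules.

1. If $zy$ is not live, enter a lock for $\alpha(zy)$.
2. At a representative leaf, update the counter. If it reaches $\ell+1$, enter a lock for the label of the leaf.
3. Otherwise, jump from the leaf to its anchor and begin a new phase.

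These moves take no additional time, and locks are never left. The controller has $O(m^{8N+1})$ states.

### e) Performance of the controller

Below, constants in $O(\eta)$ depend only on $N,B,\ell$. The symbol $o(1)$ refers to $m\to\infty$, and we assume $m\ge1/\eta$.

**(5.8) Lemma.** *Start the controller of part (d) at any memory state outside the locks, with label $\alpha$, and start the plant in any state $j$. If no failure occurs, the expected score at every later time $T$ is at least $\alpha_j-O(\eta)$.*

*Proof.* Stop at the first of three events: time $T$, entry into a lock, or the end of an unsuspicious phase that has been run in full since the start. By rule 2, at most $\ell+2$ phases are involved.

Until this stopping time the score is a martingale apart from replacements and jumps. These change it by at most $1/m+\eta$ per phase. If we stop by entering a lock, the further expected loss is at most $2\eta$.

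Suppose we stop at the end of an unsuspicious phase. By (5.7), outside an event of probability $(\ell+1)(\eta+1/m)$ the plant state is then in $J$. By (5.3), the score stays constant through all later phases until a lock is entered, which costs at most $2\eta$. The exceptional event costs at most $B$ times its probability. ∎

*Proof of Theorem (5.1).* First start the controller of part (d) at the root, with plant state $j\in I(\omega)$. Let $m^2/2\le T\le m^\ell$.

Without failures, the state stays in $I$ until a lock is entered, so only rule 2 can cause a lock. Each phase is suspicious with conditional probability at most $(C+1)/m$. The probability of a lock by time $T$ is therefore at most
$$m^\ell\left(\frac{C+1}m\right)^{\ell+1}=o(1).$$
By (5.3) and the nonnegativity of labels, $(a_T)_j\ge\alpha(\emptyset)_j-o(1)$.

Next, write $b_T$ as an average over steps $t$ of two terms: the nominal reward at step $t$, and the final score when the single failure occurs at step $t$. Before step $t$ the run is nominal. Suppose that it has reached node $z$ and state $s$ without locking. By (5.6) and (5.8), the two terms together have conditional expectation at least $c(\xi^z)_s-O(\eta)$. If the run has already locked, they are nonnegative.

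By (5.3) and (5.7), the expected average of $c$ over each complete phase is at least $W_j(\omega)-\eta-1/m$. The last, incomplete phase occupies a fraction at most $m/T=o(1)$ of the time. Hence
$$(b_T)_j\ge W_j(\omega)-O(\eta)-o(1).$$

Finally, run the entry controller of (5.4), followed by the controller of part (d) for the selected point $\omega'$. Entry takes bounded time, and there are finitely many possible $\omega'$. By (5.4) and (5.5), uniformly for $m^2\le T\le m^\ell$,
$$a_T\ge a-O(\eta)-o(1),\qquad b_T\ge b-O(\eta)-o(1).$$
Choose $\eta$ small, and then $m$ large. ∎

## VI. CONSTRUCTION OF A θ-OPTIMAL CONTROLLER

We now prove Theorem (2.3). Put $g=\limsup_{\varepsilon\to0}g_\varepsilon$. Choose an integer $t$ with $C_0/t\le\theta/4$. Choose $\delta<1$, the reciprocal of an integer, with $7(t+1)\delta\le\theta/4$. Put $L=t/\delta$ and $n=\lfloor\delta/\varepsilon\rfloor$.

### a) The label sets

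For $0\le k\le L$, consider the vectors of expected total reward over $kn$ steps on $P_\varepsilon$, multiplied by $\varepsilon$. Let $\mathcal A_k^\varepsilon\subset[0,t]^N$ be their convex hull over all strategies. Choose a sequence $\varepsilon\to0$ along which $g_\varepsilon\to g$ and every $\mathcal A_k^\varepsilon$ converges in Hausdorff distance to a set $\mathcal A_k$. These sets have three properties.

First, each $\mathcal A_k$ is a label set with $B=t$, and $\mathcal A_0=\{0\}$. Indeed, putting one step in front of a family of strategies and deleting their last step produces $\sum_yP(y|u)\alpha_y$, up to an error $O(\varepsilon)$.

Second, (3.2) and the minimax theorem give $\alpha^*\in\mathcal A_L$ with $\alpha^*\ge tg-C_0$.

Third, for $k\ge1$ and $\alpha\in\mathcal A_k$, there is a pair $(a,b)$ attainable in $\mathcal A_{k-1}$ such that

**(6.1)**
$$\alpha\le(1-\delta)a+\delta b+(t+1)\delta^2.$$

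To see this, take mixtures of strategies whose vectors approach $\alpha$. Cut them after $n$ steps, and label each leaf by the point of $\mathcal A_{k-1}$ nearest to its continuation vector. Apply (4.3) and pass to a limit point of $(a_n,b_n)$.

### b) The controller

From now on, $\varepsilon$ is any sufficiently small positive number. Choose $\ell\ge4$ with $(8N+1)/(\ell-1)<\gamma$, and put $m=\lfloor\varepsilon^{-1/(\ell-1)}\rfloor$. Choose a finite $\delta^2$-net in each $\mathcal A_k$, including $\alpha^*$ in the last one.

A *mode* is a pair $(k,\alpha)$, with $1\le k\le L$ and $\alpha$ in the $k$-th net. In this mode, run the controller of (5.1) for the pair in (6.1), with tolerance $\delta^2$.

After each step, end the current *round* with probability $\varepsilon/\delta$. At that point, replace the current label by a nearest point $\alpha'$ of the net in $\mathcal A_{k-1}$, and enter mode $(k-1,\alpha')$. The initial mode is $(L,\alpha^*)$, and the controller returns to it after each round with $k=1$.

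The number of modes is independent of $\varepsilon$. The resulting time-invariant controller has $O(m^{8N+1})\le\varepsilon^{-\gamma}$ states.

### c) Its gain

The duration $T$ of a round is geometric and independent of the run within the round. It satisfies
$$E[\varepsilon T]=\delta,\qquad E[(\varepsilon T)^2]\le2\delta^2,\qquad\Pr(m^2\le T\le m^\ell)\to1.$$
Since $(1-\varepsilon T)_+(a+\varepsilon Tb)\le t+1$, inequality (4.2) and Theorem (5.1) give
$$E[G_T]\ge(1-\delta)a+\delta b-2(t+1)\delta^2-\delta^2-o(1).$$

Combine this with (6.1), and allow $\delta^2$ for rounding the label. From any plant state $i$, the expectation of $\varepsilon$ times the reward in the round, plus the final score under $\alpha'$, is at least $\alpha_i-7(t+1)\delta^2$.

Sum over a cycle of $L$ rounds. Conditionally on the past, the expected reward in the cycle is at least
$$\varepsilon^{-1}\big(tg-C_0-7t(t+1)\delta\big).$$
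Cycle lengths are independent and identically distributed, with mean $t/\varepsilon$ and finite variance. By the strong law for martingale differences, the gain is at least
$$g-C_0/t-7(t+1)\delta\ge g-\theta/2.$$
For all small $\varepsilon$ we have $g_\varepsilon\le g+\theta/2$. This proves Theorem (2.3). ∎

## VII. A PLANT THAT NEEDS ALMOST POLYNOMIAL MEMORY

We now prove Theorem (2.4), making no attempt to optimize constants.

### a) The plant

The inputs are two working inputs $\mathtt{W}_0,\mathtt{W}_1$, two preparations $\mathtt A,\mathtt B$, and a check $\mathtt C$. The outputs are a null symbol, heads, tails, and 1000 alarm symbols. The output is null unless stated otherwise.

The machine is in mode 0, in mode 1, or dead. The dead state is absorbing in the nominal plant. Input $\mathtt W_i$ earns 1 in mode $i$ and leaves the state unchanged. In the other mode it kills the machine. All other rewards are zero.

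Mode 0 consists of 1000 equivalent states. In this mode $\mathtt W_0$ emits a uniformly chosen alarm with probability $p$, a positive constant fixed below. Preparations do nothing, and $\mathtt C$ returns a fair coin toss.

Mode 1 consists of 1000 equivalent states called *new*, seven register states, and a sink. The register states form two groups, indexed by the functions
$$(1,\ k,\ j,\ kj)\qquad\text{and}\qquad(1,\ k,\ 2^j).$$
Increasing $k$ or $j$ by one multiplies each of these row vectors by a nonnegative matrix with row sums at most 2. Let $\mathtt A$ and $\mathtt B$ act by the matrices for increasing $k$ and $j$, respectively. Scale these matrices by $1/6$ on the first group and by $1/36$ on the second. Send the missing probability to the sink, which preparations leave unchanged.

A new state behaves as the equal mixture of three register states: the two indexed by 1 and the one indexed by $2^j$. After $k$ inputs $\mathtt A$ and $j$ inputs $\mathtt B$, the two groups therefore carry probabilities
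$$\tfrac13\,6^{-(k+j)}(1,k,j,kj),\qquad\tfrac13\,36^{-(k+j)}(1,k,2^j).$$

A check returns heads in state $kj$. It kills the machine in states $k$ and $2^j$ of the second group. In the other register states and the sink it returns a fair toss. If the machine survives, its state becomes new.

Thus a check in mode 1 kills with probability $\rho$, and its probability of heads exceeds that of tails by $\beta$, where
$$\beta=\tfrac13\,6^{-(k+j)}kj,\qquad\rho=\tfrac13\,36^{-(k+j)}(k+2^j).$$
We have $\rho\le1/3$. Conditional on survival, heads has probability $(1+\tilde\beta)/2$, where $\tilde\beta=\beta/(1-\rho)$. For $k,j\ge1$,

**(7.1)**
$$\tilde\beta\le\tfrac12\,3^{-(k+j)},\qquad\frac\rho{\beta^2}=\frac{3(k+2^j)}{k^2j^2}.$$

Failures are uniform on the 2009 states and 1003 outputs. Call a failure *standard* if it emits an alarm and leads either to mode 0 or to a new state. Each of these two kinds has probability at least $0.495$. In total, a failure leads to mode 0 with probability at most $0.5$, and to mode 1 with probability at most $0.51$.

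### b) The optimal performance

**(7.2) Lemma.** *The constant $p>0$ can be chosen so that $g_\varepsilon\ge0.97$ for all small $\varepsilon$.*

*Proof.* After every alarm, start a verification with stages $i=i_0,i_0+1,\dots$. At stage $i$, put $k=2^i$ and $j=i$, and make $\lceil1600k/\beta^2\rceil$ checks, each prepared with these values. The stage is passed if the fraction of heads is at least $1/2+\beta/4$. The last stage is the largest $i$ with $e^{24k}\le1/\varepsilon$.

If a stage is not passed, apply $\mathtt W_0$ until the next alarm. If all stages are passed, apply $\mathtt W_1$ until the next alarm.

Stage $i$ lasts at most $1600e^{12k}$ steps. By Hoeffding's inequality, it gives the wrong verdict with probability at most $e^{-200k}$, conditional on survival. By (7.1), its probability of killing a machine in mode 1 is $O(i^{-2})$.

Choose $i_0$ so that the sum over all stages of these two probabilities is at most $0.01$. A whole verification lasts $O(\varepsilon^{-1/2})$ steps. In mode 0 it passes every stage with probability at most $\varepsilon^4$. Its mean duration in mode 0 is bounded by a constant $C_1$ independent of $\varepsilon$ and $p$, because
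$$\sum_ie^{-200\cdot2^i}\,e^{12\cdot2^{i+1}}<\infty.$$
Choose $p$ with $pC_1\le0.01$.

Consider the interval from a standard failure to the next failure, which has mean length $1/\varepsilon$. In mode 1 the expected reward is at least $(0.99-o(1))/\varepsilon$. In mode 0 the expected number of verifications is at most $1+p/\varepsilon$, which gives the same bound. At least $99\%$ of failures are standard, so $g_\varepsilon\ge0.99^2-o(1)$. ∎

### c) A good controller contains a reliable test

Suppose a controller with $m$ states has gain at least $0.9$. The joint plant and memory chain then has a stationary law with mean reward at least $0.9$.

Let $r_i$ be the stationary probability of applying $\mathtt W_i$ in mode $i$. A mode can be entered only by a failure, so $r_0\le0.5$ and $r_1\le0.51$. Consequently $r_0\ge0.39$.

Condition on applying $\mathtt W_0$ in mode 0, and update the memory with a uniformly chosen alarm. Let $X$ be the resulting memory distribution. It is the same after a false alarm as after a standard failure of either kind.

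Start the memory from $X$, and start the machine in mode $i$, with a new state if $i=1$. Let $\varphi_i$ be the probability that the first working input is $\mathtt W_1$ and is reached before any failure or death.

False alarms cause deaths at a stationary rate of at least $r_0p(1-\varepsilon)^2\varphi_0$. The dead state is left at rate at most $\varepsilon$. Thus, for small $\varepsilon$,

**(7.3)**
$$\varphi_0\le3\varepsilon/p.$$

We also have $\varphi_1\ge1/2$. Suppose otherwise. Failures occur at rate $\varepsilon$, and each one leading to mode 1 yields expected reward at most $1/\varepsilon$ before the next. A standard failure into mode 1, occurring while $\mathtt W_0$ is applied in mode 0, yields no reward with probability $1-\varphi_1>1/2$. Hence $r_1\le0.51-0.495\,r_0/2$, and
$$r_0+r_1\le0.51+0.5(1-0.2475)<0.9,$$
a contradiction.

### d) A reliable test needs many states

**(7.4) Lemma.** *If $\varphi_1\ge1/2$, then for every integer $K\ge8$,*
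$$\log(1/\varphi_0)\le2K(\log_2K)^2+2+m\,3^{-K}.$$

*Proof.* Divide the experiment into trials, each consisting of preparations followed by a check or a working input. The experiment *accepts* on reaching $\mathtt W_1$. It *rejects* on reaching $\mathtt W_0$, on failure or death, or if a trial never ends. Preparations give null outputs in both modes. Their law, given the memory state at the start of a trial, is therefore the same in both modes.

Introduce two auxiliary experiments, both retaining the death probabilities $\rho$ of mode 1. In experiment 2, the coin is made fair whenever the preparation has $k\le K$, and is otherwise as in mode 1. In experiment 3, all coins are fair. Let their acceptance probabilities be $\varphi_2$ and $\varphi_3$. Deaths can only remove accepting runs, so $\varphi_3\le\varphi_0$.

For $1\le k\le K$ and $j\ge1$,
$$\frac{k+2^j}{k^2j^2}\ge\frac{K+2^j}{K^2j^2}\ge\frac1{K(\log_2K)^2}.$$
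For the last inequality, use the term $K$ when $2^j\le K$. When $2^j>K$, use the fact that $2^x/x^2$ increases for $x\ge3$. By (7.1) and $\tilde\beta\le3\beta/2$, every check with $k\le K$ satisfies
$$\tilde\beta^2\le K(\log_2K)^2\,\rho.$$

The relative entropy of a coin of bias $\tilde\beta$ with respect to a fair coin is at most $\tilde\beta^2$. In mode 1, the expected sum of $\rho$ over all checks performed is the probability of death in a check, so it is at most 1. By the chain rule, the relative entropy of the mode 1 experiment with respect to experiment 2 is at most $K(\log_2K)^2$. Applying data processing to the acceptance event gives
$$\varphi_1\log(1/\varphi_2)\le K(\log_2K)^2+\log2.$$
Thus $\log(1/\varphi_2)\le2K(\log_2K)^2+2$.

In experiments 2 and 3, the memory at the starts of trials is a Markov chain on at most $m$ states, together with the two absorbing outcomes. By (7.1), corresponding transition probabilities have ratios in $[1-\zeta,1+\zeta]$, where $\zeta=3^{-K}/6$. In particular, the two chains have the same possible transitions. Merge all states from which acceptance is impossible with rejection.

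The Markov chain tree formula [4, Ch. 6, Lemma 3.3] expresses each absorption probability as a ratio of two sums. Each term in these sums is a product of one transition probability out of each nonabsorbing state. Therefore
$$\varphi_2\le\left(\frac{1+\zeta}{1-\zeta}\right)^m\varphi_3\le e^{m3^{-K}}\varphi_0.$$
Combining the two estimates proves the lemma. ∎

*Proof of Theorem (2.4).* By (7.2), a controller within $1/20$ of optimal has gain at least $0.9$. Take
$$K=\left\lceil\frac{\log(1/\varepsilon)}{10(\log\log(1/\varepsilon))^2}\right\rceil.$$
For small $\varepsilon$ we have $2K(\log_2K)^2\le\frac12\log(1/\varepsilon)$. Then (7.3) and (7.4) give
$$m3^{-K}\ge\tfrac12\log(1/\varepsilon)-O(1)\ge1.$$
Hence $\log m\ge K$. ∎

## VIII. CONCLUSIONS

For a fixed fallible FPS and a fixed tolerance, randomized control needs only $\varepsilon^{-o(1)}$ memory states. The number of hidden states does not appear in the limiting exponent. The growth can nevertheless exceed every power of $\log(1/\varepsilon)$, even under the uniform failures proposed in [11].

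Three limitations remain. The upper bound uses compactness, so it supplies no explicit threshold for $\varepsilon$ and no efficient design procedure. It does not cover tolerances that shrink at a prescribed rate with $\varepsilon$. Finally, the worst-case number of bits has been located only between $c\log(1/\varepsilon)/(\log\log(1/\varepsilon))^2$ and $o(\log(1/\varepsilon))$.
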